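# ASYMPTOTICALLY SHARP CONSTANT STEP SIZES FOR ENVELOPE CONSTRAINED FILTER DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An envelope constrained (EC) filter can be approximated by applying Newton's method with a constant step size to a penalized cost. In this paper, the largest step size that is safe for all masks, all filter lengths and all input signals of a given gain is determined asymptotically. For every convex penalty allocator with a bounded continuous second derivative, and for the two piecewise quadratic allocators of Vo, Cantoni and Teo, it equals $(2+O(\Lambda^{-1/12}))/\Lambda$ as $\Lambda\to\infty$. Here $\Lambda$ is an explicit curvature ratio of a function of one variable, and the error term is uniform in the allocator. Larger steps are shown to admit periodic orbits. The construction also gives the corresponding threshold for ridge logistic regression.

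## 1. INTRODUCTION

An EC filter is the filter of least noise gain whose response to a given signal stays inside a mask [2]. In [1], the mask is replaced by a penalty built from a scalar function, the penalty allocator, and the Newton-Raphson (NR) method is applied to the resulting cost. Global convergence is obtained there for constant step sizes below a bound inversely proportional to the largest curvature of the penalty. Accurate designs need a very large curvature. It is therefore natural to ask whether a finer analysis, or a better allocator, would permit much longer steps.

In [3], convergence is proved for step sizes up to the reciprocal of a Hessian stability constant. Such results rest on a decrease of the cost at every iteration, which is sufficient for convergence but not obviously necessary. Divergence under fixed damping is known for a loss without strong convexity [4]. If the cost may be chosen freely, or if the penalty has the linear tail of allocator (1) below, the descent bound is attained by an elementary orbit of period two. This argument fails for the quadratic penalty, for which step size $t$ will be seen to allow no cycle of period $2/t$ or less. In [5] and [6], cycles are found for piecewise linear equations, but for the undamped method. In [7] and [8], cycles are constructed for first order methods.

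In this note, the allocator is prescribed and only the signal, the mask and the filter length may be chosen. It is shown that the descent condition is then asymptotically necessary for every convex allocator in the class above. For the three allocators of [1], the cycles can be made attracting, with penalty parameters that obey the feasibility rule of [1]. At a given penalty level, no allocator in the class permits asymptotically longer steps than the quadratic one.

Cyclic symmetry reduces the search for a cycle to a problem about a convex cone. This idea appears in [7], where the cost is interpolated to fit the cycle. The main work here is to solve the cone problem for a given penalty. All proofs are in the appendices.

## 2. THE EC FILTERING PROBLEM

Let $S$ be the $N\times n$ convolution matrix of a signal $s\in R^m$, where $N=m+n-1$. Given boundaries $\varepsilon^-,\varepsilon^+\in R^N$, the problem is

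$$\min\|u\|^2\quad\text{subject to}\quad\varepsilon^-\le Su\le\varepsilon^+ .$$

For an accuracy parameter $\upsilon>0$, let $\mathcal U_\upsilon$ be the set of filters that meet every constraint with margin at least $\upsilon$. A problem is called *proper* if $\mathcal U_\upsilon$ is non-empty and $\varepsilon_j^+\varepsilon_j^->0$ for some $j$. The second condition excludes the zero filter, as in [1].

Let $\mathcal P$ be the class of proper problems, of all sizes, with spectral norm $\|S\|\le1$. The bound $1$ is a normalization. A bound $\varrho$ reduces to it on replacing the penalty parameter $\gamma$ below by $\gamma\varrho^2$.

## 3. THE APPROXIMATE PROBLEM

A penalty allocator $g$ vanishes on $(-\infty,-\upsilon]$ and increases strictly thereafter. For $\gamma>0$, the augmented cost is

$$f(u)=\|u\|^2+\gamma\sum_{j=1}^N\Big[g\big((Su)_j-\varepsilon_j^+\big)+g\big(\varepsilon_j^--(Su)_j\big)\Big].$$

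The three allocators of [1] are given, for $x\ge-\upsilon$, by

$$g(x)=\begin{cases}(x+\upsilon)^2/4\upsilon,&x\le\upsilon\\ x,&x\ge\upsilon\end{cases}\tag{1}$$

$$g(x)=(x+\upsilon)^2/4\upsilon\tag{2}$$

$$g(x)=\begin{cases}\frac{x+\upsilon}{2}-\frac\upsilon\pi\cos\frac{\pi x}{2\upsilon},&x\le0\\[2pt] \frac{\pi x^2}{8\upsilon}+\frac x2+\upsilon\left(\frac12-\frac1\pi\right),&x\ge0.\end{cases}\tag{3}$$

An allocator is called *admissible* if it is convex with a bounded continuous second derivative, or if it is (1) or (2). In the last two cases, $g''$ is taken to be left continuous. Write $h=\sup g''$.

In [1, Theorem 3.2], the minimizer of $f$ is kept inside the mask by the rule

$$\gamma g(0)>\|u_\upsilon\|^2\quad\text{for some }u_\upsilon\in\mathcal U_\upsilon .\tag{4}$$

Accordingly, $\Gamma=\gamma g(0)/\upsilon^2$ is called the *penalty level*.

Put

$$p(x)=\tfrac\gamma2\,g(x-\upsilon),\qquad q(x)=\tfrac12x^2+p(x),$$

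and let $D_q(y,x)=q(y)-q(x)-q'(x)(y-x)$. The *curvature ratio* $\Lambda$ is defined by

$$\Lambda(x)=\sup_{y\ne x}\frac{2D_q(y,x)}{q''(x)(y-x)^2},\qquad\Lambda=\sup_x\Lambda(x).\tag{5}$$

The choice $x=0$, $y=\upsilon$ and the bounds $1\le q''\le1+\gamma h/2$ give

$$1+\Gamma\le\Lambda(0)\le\Lambda\le1+\gamma h/2 .\tag{6}$$

For (1), (2) and (3), the last two inequalities are equalities. This is seen by taking $x=0$, with $y=\upsilon$ for (1) and (2), and $y\to\infty$ for (3).

## 4. CONSTANT STEP SIZES

The NR algorithm with constant step size $t$ is

$$u_{k+1}=u_k-t\,[\nabla^2f(u_k)]^{-1}\nabla f(u_k).$$

In [1, Theorem 4.1], global convergence is obtained for twice continuously differentiable allocators when

$$0<t<\frac{2}{1+n\gamma h\|s\|^2}.\tag{7}$$

Since $\|S\|^2\le n\|s\|^2$, the following theorem contains that result for admissible allocators and proper problems. It is a refinement of the usual descent argument (compare [3]).

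**Theorem 4.1.** *If $g$ is admissible and $0<t<2/\Lambda$, then the NR algorithm converges to the minimizer of $f$ from every initial estimate, on every problem in $\mathcal P$.*

A *cycle* is a periodic orbit that is not a fixed point. It is *attracting* if all orbits that start near it converge to it. The main result is the following converse.

**Theorem 4.2.** *There is an absolute constant $C>48$ with the following property. Let $g$ be admissible and $0<\delta\le1$.*

*(i) If $\Lambda\ge C\delta^{-12}$ and $(2+\delta)/\Lambda\le t<2$, then the NR algorithm has a cycle on some problem in $\mathcal P$ with at most $C/(\delta t)$ filter coefficients.*

*(ii) If the hypotheses of (i) hold with $\Lambda(0)$ in place of $\Lambda$, the problem can be chosen so that $\mathcal U_\upsilon$ contains a filter with $\|u_\upsilon\|^2=48\upsilon^2/\delta$.*

*(iii) For allocators (1), (2) and (3), the cycle in (ii) can be chosen to be attracting.*

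Let $t^*$ be the supremum of those $t_0$ for which every $t\in(0,t_0)$ gives global convergence throughout $\mathcal P$. The two theorems show that, as $\Lambda\to\infty$,

$$\frac2\Lambda\le t^*\le\frac{2+O(\Lambda^{-1/12})}{\Lambda},$$

uniformly over admissible allocators. Part (ii) and (6) also limit what can be gained by redesigning the allocator.

**Corollary 4.3.** *Let $g$ be admissible, $0<\delta\le1$, $\Gamma\ge C\delta^{-12}$ and $(2+\delta)/\Gamma\le t<2$. Then the NR algorithm has a cycle on a problem in $\mathcal P$ that satisfies (4).*

Allocator (2) has $\Lambda=1+\Gamma$, so it is asymptotically optimal at a given penalty level. Its cycles are necessarily long.

**Theorem 4.4.** *For allocator (2) and $0<t<2$, a cycle of period $\ell$ on a problem in $\mathcal P$ requires $t\Lambda>2$ and*

$$\ell\ \ge\ 1+\frac{(2-t)(\Lambda-1)}{t\Lambda-2}\ >\ \frac2t .$$

The cycles constructed for Theorem 4.2 have period $O(1/(\delta t))$. Thus, for allocator (2) with $t\Lambda=2+\delta$, their period is the least possible up to a constant factor.

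## 5. EXAMPLES

The thresholds for the allocators of [1] are listed in Table 1. At equal penalty levels, the smoothing in (3) reduces the safe step by a factor of about $2.16$.

Table 1: Thresholds as $\gamma/\upsilon\to\infty$

| | allocators (1), (2) | allocator (3) |
|---|---|---|
| $\Lambda$ | $1+\gamma/4\upsilon$ | $1+\pi\gamma/8\upsilon$ |
| $t^*$, asymptotically | $8\upsilon/\gamma$ | $16\upsilon/\pi\gamma$ |
| $\lim\Gamma t^*$ | $2$ | $8(\pi-2)/\pi^2\approx0.925$ |

The filters in Theorem 4.2 are long when $t$ is small. If a constant factor is conceded, two coefficients and the Barker code of length three suffice. The signal is not normalized in the next statement.

**Theorem 5.1.** *Let $s=[1,1,-1]^T$, $n=2$, and let $g$ be (1), (2) or (3). For every sufficiently small $t>0$, there are a proper problem and a value of $\gamma$ for which the NR algorithm has an attracting cycle, with*

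$$t=\frac{816+o(1)}{1+n\gamma h\|s\|^2}\qquad(t\to0).$$

Hence (7), in its original form, can be improved by at most a constant factor for each of these allocators.

The construction also applies to losses that flatten out only at infinity.

**Theorem 5.2.** *Consider the ridge logistic costs*

$$\tfrac12\|u\|^2+\gamma\sum_j\ln\big(1+e^{(Au)_j}\big),$$

*where $A$ ranges over matrices of all sizes with $\|A\|\le1$. The threshold $t^*$ of this class is $(4+o(1))(\ln\gamma)/\gamma$ as $\gamma\to\infty$.*

The bound based on the largest curvature is $2/(1+\gamma/4)$. It is therefore too small by a factor asymptotic to $\frac12\ln\gamma$.

## 6. CONCLUSIONS

For an admissible allocator, the largest constant step that is safe throughout $\mathcal P$ is asymptotically the largest step that guarantees descent in one variable. A rule that depends only on the allocator, the penalty parameter and a bound on $\|S\|$ cannot do asymptotically better. Rules that inspect the mask are not covered by this conclusion. No bound is obtained on the signal length in Theorem 4.2, and the exponent $1/12$ is not claimed to be optimal.

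## APPENDIX A. PROOF OF THEOREM 4.2

In A.1 to A.4, $0<t<2$ and $p$ is of one of two types:

(a) $p$ is convex and twice continuously differentiable, $p''$ is bounded, and $p',p''\to0$ at $-\infty$.

(b) $p$ is a *hinge*, that is, a positive multiple of $x_+^2$, with $p''(0)=0$.

The quantities $q$ and $\Lambda(x)$ are formed from $p$ as in Section 3.

Sequences are indexed by $Z_n$. Write $\Delta r_k=r_{k+1}-r_k$, $\bar r$ for the mean, $\hat r(\omega)=\sum_kr_ke^{-ik\omega}$, and $|\sigma|$ for the cyclic distance from $\sigma$ to $0$. Let $E$ be the space of real functions $R$ on $Z_n$ with $R(0)=0$, normed by $\|R\|_*=\|\Delta^2R\|_1$. Since $\Delta R$ has mean zero, $|\Delta R|\le\|R\|_*$ and $|R(\sigma)|\le|\sigma|\,\|R\|_*$.

### A.1. Balanced families

A *row* is a pair $(r,\mu)$ of a sequence and a number. It describes the residual of a constraint along an orbit, together with the mean of the corresponding output. Define

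$$\Phi_r(\sigma)=\sum_k\big[tq'(r_k)+q''(r_k)\Delta r_k\big](r_k-r_{k+\sigma}),$$

$$\eta(r)=\frac1n\sum_k\big[p'(r_k)+p''(r_k)\Delta r_k/t\big],\qquad\Theta(r,\mu)=\mu\,(\mu+\eta(r)).$$

A finite family $(r^i,\mu_i)$, $i=1,\dots,J$, with repetitions allowed, is *balanced* if some $r^i$ is non-constant and

$$\sum_i\Phi_{r^i}=0,\qquad\sum_i\Theta(r^i,\mu_i)=0 .$$

**Lemma A.1.** *Given a balanced family, put $c_i=\mu_i-\bar r^i$. There is a stack $A$ of $n\times n$ circulant matrices $A_1,\dots,A_J$, with $\|A\|\le1$, such that the NR algorithm for*

$$\tfrac12\|x\|^2+\sum_{i,l}p\big((A_ix)_l-c_i\big)\tag{8}$$

*has a cycle of period at most $n$. The residuals on the cycle are the entries of the $r^i$. The mean $\bar x$ of the cycle satisfies $A_i\bar x=\mu_i\mathbf 1$.*

*Proof.* Put $\psi^i=r^i+c_i$ and

$$\zeta^i_k=\psi^i_k+p'(r^i_k)+q''(r_k^i)\Delta r^i_k/t,\qquad X(\sigma)=\sum_{i,k}\zeta^i_k\psi^i_{k+\sigma}.$$

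Then $t(X(0)-X(\sigma))=\sum_i\Phi_{r^i}(\sigma)=0$ and $\sum_\sigma X(\sigma)=n^2\sum_i\Theta(r^i,\mu_i)=0$. Hence $X=0$.

Let $\Psi$ and $Y$ be the stacks of the circulants with $(l,k)$ entries $\psi^i_{k-l}$ and $\zeta^i_{k-l}$. Then $\Psi^TY=0$. Set $B=(\Psi^T\Psi)^{1/2}$ and $A=\Psi B^+$, where $B^+$ is the pseudoinverse. The matrix $B$ and the blocks of $A$ are circulant, and

$$\|A\|\le1,\qquad AB=\Psi,\qquad A^T\Psi=B,\qquad A^TY=0 .$$

Let $x_k$ be the $k$th column of $B$, and let $c$ stack the vectors $c_i\mathbf 1$. The $k$th column of $A^TY=0$ reads

$$x_k+A^Tp'(Ax_k-c)+\tfrac1t\big[I+A^T\operatorname{diag}\big(p''(Ax_k-c)\big)A\big](x_{k+1}-x_k)=0 .$$

This is the NR equation. The $x_k$ are not all equal, since some $\psi^i$ is non-constant. Averaging the columns of $AB=\Psi$ gives the last claim. ∎

On this cycle, each iteration rotates the coefficients by one place.

Let $\mathcal C\subset E\times R$ be the closed convex cone generated by the vectors $(\Phi_r,\Theta(r,\mu))$ with $\mu>\bar r$. Letting $\mu\to\infty$ shows that $(0,1)\in\mathcal C$. For a hinge, the same cone is generated by the sequences with no zero entry, because $p''$ is left continuous.

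Two kinds of rows will be used. The first jumps once and returns slowly, and makes $\Phi$ positive at every non-zero lag. The second dips far into the flat region of $p$ and cancels the first.

### A.2. Rows that jump

**Lemma A.2.** *Suppose $0<\delta\le1$ and $t\Lambda(x)\ge2+\delta$. Let $L=\lceil160/(\delta t)\rceil$ and $n=4L$. Then $\mathcal C$ contains a point $(R_0,\Theta_0)$ with*

$$R_0(\sigma)\ge\delta|\sigma|/1000,\qquad\|R_0\|_*<1 .$$

*If $x=0$ and $p$ vanishes on $(-\infty,0]$, one may take $\Theta_0\le1/t$.*

*Proof.* Choose $y$ at which the quotient in (5) is at least $\Lambda(x)/(1+\delta/6)$. Then $t$ times this quotient is at least $2+\delta/2$. Put

$$G(z)=D_q(x+z(y-x),x)/D_q(y,x).$$

The function $G$ is convex, with $G(0)=G'(0)=0$ and $G(1)=1$. The choice of $y$ gives

$$G(z)\le\tfrac76z^2,\qquad G''(0)\le t(1-\delta/5),\qquad G'(1)\le G(2)-G(1)<4 .$$

Choose levels $0<l_1<\dots<l_L<1$, with spacing $1/L$, such that $\frac1L\sum_iG''(l_i)\le4$. This is possible because the average of the left side over $l_1\in(0,1/L)$ is $G'(1)$. Write $w=l_L$. Since $L\ge80/\delta$, convexity gives

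$$D_G(w,0)=G(w)\ge1-\frac4L\ge1-\frac{\delta}{20},\qquad D_G(0,w)\ge G(w)-2G(w/2)\ge\frac13 .$$

For $U\in\{0,\dots,L-1\}$, define

$$z_k=\begin{cases}w,&1\le k\le L+U\\ l_{2L+U-k},&L+U\le k<2L+U\\ 0,&2L+U\le k\le4L .\end{cases}$$

Thus $\Delta z=w1_{\{0\}}-d$. The sequence $d$ is supported on the ramp $L+U\le k<2L+U$, with $0\le d\le1/L$ and $\|\Delta d\|_1=2/L$. For $r=x+(y-x)z$, one has $\Phi_r=D_q(y,x)F_U$, where

$$F_U(\sigma)=\sum_k\varphi_k(z_k-z_{k+\sigma}),\qquad\varphi_k=tG'(z_k)+G''(z_k)\Delta z_k .$$

*Lower bound.* The identity $\sum_kG(z_{k+\sigma})=\sum_kG(z_k)$, as in the rearrangement inequalities of [9], gives

$$\frac{F_U(\sigma)}t=\sum_kD_G(z_{k+\sigma},z_k)-\frac{G''(0)}t\,wz_\sigma-\frac1t\sum_kG''(z_k)d_k(z_k-z_{k+\sigma}).$$

On the ramp, $|z_k-z_{k+\sigma}|\le|\sigma|/L$. The last term is therefore at most $4|\sigma|/(tL)\le\delta|\sigma|/40$ in modulus.

The two flat blocks of $z$ meet at the jump. Each has length at least $L$, and their total length is $3L+1$. Hence at least $\min(|\sigma|,L)$ pairs at lag $\sigma$ straddle the jump with one index in each block. The first two terms together are thus bounded below as follows:

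- for $1\le\sigma\le2L$, by $\min(\sigma,L)(1-\delta/20)-(1-\delta/5)\ge3\delta\sigma/40$;
- for $-L\le\sigma\le-1$, where $z_\sigma=0$, by $|\sigma|/3$;
- for $-2L\le\sigma<-L$, by $L/3-1\ge|\sigma|/8$.

In all cases, $F_U(\sigma)\ge t\delta|\sigma|/20$.

*Smoothness.* Let $\langle\cdot\rangle$ denote the average over $U$. From $\Delta F_U(\sigma)=-w\varphi_{-\sigma}+\sum_k\varphi_kd_{k+\sigma}$,

$$\|\langle F_U\rangle\|_*\le\|\Delta\langle\varphi\rangle\|_1+\frac2L\max_U\|\varphi\|_1 .$$

The sequence $\varphi$ has three parts.

- The part $tG'(z)$ has variation at most $8t$ and $1$-norm at most $16tL$.
- The part $G''(0)w1_{\{0\}}$ has variation at most $2t$ and $1$-norm at most $t$.
- The part $-G''(z)d$ is a fixed sequence of $1$-norm at most $4$, translated by $U$. Its average has variation at most $8/L$.

Therefore $\|\langle F_U\rangle\|_*\le42t+(16+2t)/L<43t$. Take $R_0=\langle F_U\rangle/(50t)$, and let $\Theta_0$ be the same combination of the values $\Theta(r,\bar r)$.

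In the special case, $y>0$, because the quotient in (5) equals $1$ for $y<0$. Also $p''(r_k)\Delta r_k\le0$ for all $k$. Hence $\Theta(r,\bar r)\le yq'(y)=D_q(y,0)G'(1)$, and $\Theta_0\le4/(50t)$. ∎

### A.3. Rows that cancel

**Lemma A.3.** *There is an absolute constant $C_1$ with the following property. Let $0<\tau\le1$, $n\ge4$ and $tn\le1/\tau$. Suppose $\kappa=p''(\xi)$ satisfies $t\kappa\ge1$ and $\kappa\ge C_1\tau^{-12}$. If $R\in E$, $\|R\|_*\le1$ and $R(\sigma)\ge\tau|\sigma|$, then $(-R,-8/t)\in\mathcal C$.*

*Proof. Step 1: limiting rows.* Write

$$\Phi^0_\beta(\sigma)=\sum_k(t\beta_k+\Delta\beta_k)(\beta_k-\beta_{k+\sigma}).$$

Let $\beta\ge0$ vanish on a proper subset $T$ of $Z_n$, and put $b=\frac{\kappa}{2tn}\sum_{k\in T}\beta_{k+1}$. Take $r_k=\xi$ on $T$, $r_k=-M\beta_k-\sqrt M$ elsewhere, and $\mu=Mb$. For large $M$, $\mu\ge0>\bar r$.

As $M\to\infty$, both $r/M$ and $q'(r)/M$ tend to $-\beta$. Also $q''(r)\to1+\kappa1_T$ and $\eta(r)/M\to-2b$. Dividing by $M^2$ gives

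$$\Big(\Phi^0_\beta-\kappa\sum_{k\in T}\beta_{k+1}\beta_{k+\cdot}\,,\ -b^2\Big)\in\mathcal C .\tag{9}$$

By Parseval's identity, $\Phi^0_\beta$ depends linearly on the spectrum $(|\hat\beta(\omega)|^2)_{\omega\ne0}$. Every even non-negative function of $\omega\ne0$ is the spectrum of some $\beta\ge0$. Thus (9), with $T$ empty, allows any such spectrum to be added.

*Step 2: a spectral budget.* Put $\Omega=|1-e^{i\omega}|^{-2}$. Let $E_1$ and $E_2$ be the values of $\Phi^0$ for the spectra $\Omega$ and $\Omega^2$.

The first spectrum comes from $\Delta\beta=1_{\{0\}}-1/n$. Direct calculation gives $E_1=\frac t2V-I_0$, where

$$V(\sigma)=\sigma(n-\sigma)/n,\qquad I_0(\sigma)=1-\sigma/n\qquad(1\le\sigma\le n).$$

Here $\|V\|_*\le4$, $0\le I_0\le1$ and $\|\Delta I_0\|_1\le2$.

The second comes from the mean-zero $\beta$ with $\Delta^2\beta=1_{\{0\}}-1/n$. It has $|\Delta\beta|\le1$ and $|\beta|\le n/2$, so

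$$\|E_2\|_*\le\|t\beta+\Delta\beta\|_1\|\Delta^2\beta\|_1\le n(tn+2).$$

Set

$$\lambda_1=\frac\tau{16},\qquad\lambda_2=\frac{\tau}{4n(tn+2)},\qquad\tilde R=R+\lambda_1\tfrac t2V+\lambda_2E_2 .$$

Then $\|\tilde R\|_*\le2$ and $\tilde R(\sigma)\ge\frac34\tau|\sigma|$.

Two instances of (9) will be found whose subtracted terms sum to $\tilde R-\lambda_1I_0$, and whose spectra sum to at most $\lambda_1\Omega+\lambda_2\Omega^2$. After the unused spectrum is added, the first components will sum to

$$\lambda_1E_1+\lambda_2E_2-(\tilde R-\lambda_1I_0)=-R .$$

*Step 3: the long lags.* Let

$$K=\big\lceil512\,n(tn+2)/(\kappa\tau^2)\big\rceil .$$

Since $n/\kappa\le tn\le1/\tau$, one has $K\le1537\tau^{-4}$. Also $K\le1+1536n/(\kappa\tau^3)$, so $2K\le n$ if $C_1$ is large.

Put $W=(\tilde R-8K)_+$, which vanishes for $|\sigma|\le4K$. The centred second difference of $W$ is at least that of $\tilde R$ where $W>0$, and is non-negative elsewhere. Second differences sum to zero, so $\|W\|_*\le\|\tilde R\|_*\le2$.

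Let $T=\{0,2,\dots,2K-2\}$, let $\chi$ be the indicator of $T+1$, and put

$$\beta=a\chi+\frac{W}{\kappa aK},\qquad a=\sqrt{\frac{\tau}{16\kappa K}} .$$

Then $\beta=0$ on $T$ and $\beta=a$ on $T+1$. The subtracted term in (9) is $W^\circ+\frac\tau{16}\chi^\circ$, where $W^\circ(\sigma)=\frac1K\sum_{k\in T}W(\sigma+k)$, and similarly for $\chi^\circ$.

From $\|\Delta\chi\|_1=2K$ and $\|W\|_*\le2$,

$$|\hat\beta|^2\le\frac{\tau K}{2\kappa}\,\Omega+\frac{128}{\tau\kappa K}\,\Omega^2\le\frac{\lambda_1}2\Omega+\lambda_2\Omega^2,$$

provided $C_1$ is large. Moreover,

$$b^2=\frac{\tau\kappa K}{64t^2n^2}\ge\frac8t .\tag{10}$$

*Step 4: the remainder.* Put

$$Z=\tilde R-\lambda_1I_0-W^\circ-\tfrac\tau{16}\chi^\circ .$$

Then $Z(0)=0$. Since $|\Delta\tilde R|\le2$, one has $W^\circ\le(\tilde R-4K)_+$. Hence, for $\sigma\ne0$,

$$Z(\sigma)\ge\min(\tilde R(\sigma),4K)-\tau/8\ge\tau/2 .$$

The function $\tilde R-W=\min(\tilde R,8K)$ is constant for $|\sigma|\ge11K/\tau$, so its variation is at most $48K/\tau$. The variation of $W-W^\circ$ is at most $2K\|W\|_*\le4K$. Including the other two terms gives $\|\Delta Z\|_1\le53K/\tau$.

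Apply (9) with $T=\{0\}$ and $\beta'=Z/\sqrt{\kappa Z(1)}$. The subtracted term is exactly $Z$, and

$$|\hat\beta'|^2\le\frac{2\cdot53^2K^2}{\kappa\tau^3}\,\Omega\le\frac{\lambda_1}2\Omega .$$

The last inequality holds for large $C_1$, because $K^2/\tau^4\le1537^2\tau^{-12}$.

The budget of Step 2 is met. By (10), the second components sum to at most $-8/t$. Adding a multiple of $(0,1)$ completes the proof. ∎

### A.4. Integer multiplicities

Every constraint carries the same weight $\gamma$, so conic combinations must be replaced by plain sums. The next lemma is a variant of the known fact that sums of continua in general position have interior points [10].

**Lemma A.4.** *Suppose the closed convex cone generated by $\mathcal X\subset R^d$ is $R^d$, and each point of $\mathcal X$ is joined to $0$ by a path in $\mathcal X\cup\{0\}$. Then every vector is a finite sum of points of $\mathcal X$.*

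*Proof.* Take coordinates in a basis $e_1,\dots,e_d\in\mathcal X$. Let $\pi_i$ be such a path from $0$ to $e_i$, extended to the real line by $\pi_i(z+1)=\pi_i(z)+e_i$. Put $\Pi(z)=\sum_i\pi_i(z_i)$. Then $\|\Pi(z)-z\|_\infty\le M$ for some $M$, and $\Pi(z)$ is a finite sum of points of $\mathcal X$ when $z\ge0$.

If all coordinates of $w$ are at least $M$, apply Brouwer's theorem to $z\mapsto w+z-\Pi(z)$ on the cube $\|z-w\|_\infty\le M$. It gives $z\ge0$ with $\Pi(z)=w$. So every such $w$ is a finite sum.

A dense convex subset of $R^d$ is the whole space. Hence $-\mathbf 1=\sum_j\alpha_jx_j$, with $\alpha_j\ge0$ and $x_j\in\mathcal X$. For arbitrary $w$ and large $k$, the vector $w-\sum_j\lfloor k\alpha_j\rfloor x_j$ has all coordinates at least $M$. ∎

**Proposition A.5.** *There is an absolute constant $C_2$ with the following property. Suppose $0<\delta\le1$, $t\Lambda(x)\ge2+\delta$ and $\Lambda(x)\ge C_2\delta^{-12}$. Let $n=4\lceil160/(\delta t)\rceil$.*

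*(i) There are finitely many sequences $r^i$, not all constant, with $\sum_i\Phi_{r^i}=0$.*

*(ii) If $x=0$ and $p$ vanishes on $(-\infty,0]$, there is a balanced family with every $c_i>0$. For a hinge, no $r^i$ need have a zero entry.*

*Proof.* Since $\sup p''\ge\Lambda(x)-1$, some value $\kappa$ of $p''$ is at least $\Lambda(x)/2$. Thus $t\kappa\ge1$. Put $\tau=\delta/2000$, so that $tn\le648/\delta\le1/\tau$.

For large $C_2$, Lemma A.3 applies to every $R$ in a neighbourhood of the function $R_0$ of Lemma A.2. Hence

$$(R_0-R,\ \Theta_0-8/t)\in\mathcal C$$

for all such $R$, and $\mathcal C$ projects onto $E$. In case (ii), the choice $R=R_0$ gives $(0,-1)\in\mathcal C$, so $\mathcal C=E\times R$.

Along the path $(\lambda r,\lambda\mu)$, $0\le\lambda\le1$, both $\Phi$ and $\Theta$ are continuous and start at zero. For a hinge, this follows from homogeneity. Apply Lemma A.4 to the vectors $\Phi_r$ in case (i), and to the generators of $\mathcal C$ in case (ii). For a hinge, use only sequences without zero entries. Writing the negative of the vector of one non-constant row as a finite sum gives the required family. ∎

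### A.5. The signal and the mask

Return to Theorem 4.2 and put $\theta=1-\delta/6$. Replacing $p$ by $\theta p$ leaves each $\Lambda(x)$ at least $\theta$ times its former value, and $\theta(2+\delta)\ge2+\delta/2$. So, for large $C$, Proposition A.5 applies to $\theta p$ with $\delta/3$ in place of $\delta$. Here $x$ is chosen to nearly maximize $\Lambda(x)$ in part (i), and $x=0$ in parts (ii) and (iii).

The NR algorithm is invariant under rescaling of the variable and of the cost. A balanced family for $\theta p$ therefore gives a cycle for (8), with $p$ itself and with $\|A\|^2\le\theta$.

*Smooth allocators.* For part (ii), use Proposition A.5(ii). All $c_i$ are positive, so the origin satisfies $Ax\le c$.

For part (i), use Proposition A.5(i) and set every $\mu_i=-1$. A constant row $r=\xi>0$ has $\Phi_r=0$ and $\Theta=\mu(\mu+\theta p'(\xi))$. As $\mu$ ranges over the negative numbers, $\Theta$ takes all values near zero. Finitely many such rows therefore balance the family. All $\mu_i$ are then negative, so a large multiple of $\bar x$ satisfies $Ax\le c$.

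*Allocators (1), (2) and (3).* Carry out the construction of part (ii) for the hinge $\frac{\gamma h}{4}x_+^2$, which has the same value of $\Lambda(0)=\Lambda$. No residual on the cycle is zero. Multiplying the cycle and the offsets $c_i$ by any $M>0$ gives another cycle.

- For (2), $p$ is this hinge.
- For (1), $p$ equals the hinge on $(-\infty,2\upsilon]$. Take $M$ small.
- For (3), outside $[0,\upsilon]$ the functions $p'$ and $p''$ are those of the hinge translated by $x_0=(1-2/\pi)\upsilon$. Take $M$ large and use the offsets $Mc_i-x_0$, which are positive.

In each case, the NR map is $x\mapsto(1-t)x+\text{const}$ near every point of the cycle. The cycle is therefore attracting.

*The signal.* Let $P$ be a large integer and $\alpha=\sqrt{\delta/12}$. For each $i$, form a burst of $P+1$ periods of the first column of $A_i/\sqrt P$. Concatenate the bursts and one further sample of height $\alpha$, separated by runs of $n$ zeros.

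For a filter with $n$ coefficients, select $Pn$ consecutive outputs whose windows lie inside burst $i$. They reproduce each row of $A_i/\sqrt P$ exactly $P$ times. Each burst gives fewer than $2n$ other non-zero rows, each of squared norm at most $1/P$. The last sample gives the rows of $\alpha I$. Hence, for large $P$,

$$\|S\|^2\le\theta+2nJ/P+\alpha^2\le1 .$$

*The mask.* Put $\varepsilon_j^+=c_i+\upsilon$ at the selected outputs of burst $i$, and write $u=\sqrt P\,x$. Place all other boundaries so far away that their penalties vanish near the cycle and at the feasible point found above. Near the cycle, $f(u)$ is $2P$ times (8). The cycle is thus a cycle of the EC problem, and $\mathcal U_\upsilon$ is non-empty. In parts (ii) and (iii), $0\in\mathcal U_\upsilon$.

*Properness.* Insert a zero between consecutive signal samples and use $2n$ coefficients. The odd and even coefficients then form two independent problems with the same matrix $S$, and the norm is unchanged. Give the first the mask above. In the second, put the lower boundary $\upsilon$ on one output $\alpha u_l$, and place all other boundaries far away.

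The combined problem is proper. The choice $u_l=2\upsilon/\alpha$, with the other coefficients of the second problem zero, meets its constraints with margin $\upsilon$ and has squared norm $48\upsilon^2/\delta$.

Start the second problem at its minimizer, which is a fixed point. There the argument $2\upsilon-\alpha u_l$ of $p$ lies in $(0,2\upsilon)$, where $p''$ is continuous. The NR map has derivative $(1-t)I$ at this point, so attraction is preserved. Finally, $2n=O(1/(\delta t))$. This proves Theorem 4.2. ∎

## APPENDIX B. REMAINING PROOFS

**Proof of Theorem 4.1.** For the $j$th output, put $c^\pm=\varepsilon_j^\pm\mp\upsilon$ and

$$Q(x)=Q_j(x)=\tfrac12x^2+p(x-c^+)+p(c^--x).$$

Since $\mathcal U_\upsilon$ is non-empty, there is a point $z\in[c^-,c^+]$. It is claimed that

$$D_Q(y,x)\le\tfrac\Lambda2Q''(x)(y-x)^2 .$$

On either side of $z$, $Q$ is a translate or reflection of $q$ plus an affine function. The claim therefore holds unless $z$ is strictly between $x$ and $y$. In that case, with $a=|x-z|$ and $b=|y-z|$,

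$$D_Q(y,x)=D_Q(z,x)+D_Q(y,z)+\frac ba\big[D_Q(z,x)+D_Q(x,z)\big].$$

As $Q''(z)=1\le Q''(x)$, the right side is at most $\frac\Lambda2Q''(x)(a+b)^2$, which proves the claim.

Now $f/2=\frac12u^T(I-S^TS)u+\sum_jQ_j((Su)_j)$, and the first term is a convex quadratic. For the Newton direction $d$, it follows that

$$f(u+td)\le f(u)-t(1-\Lambda t/2)\,d^T\nabla^2f(u)\,d .$$

The Hessians are bounded, so $\nabla f(u_k)\to0$. Strong convexity gives convergence. ∎

**Proof of Theorem 4.4.** Here $p(x)=\frac\kappa2x_+^2$ with $\kappa=\Lambda-1$. Let $F=f/2$ and $H_k=\nabla^2F(u_k)$. Call the $2N$ arguments of $p$ the residuals. Let $e_k$ be the sum of the squares of the new values of those residuals that turn positive in step $k$. Since $\nabla F(u_k)=-H_k\Delta u_k/t$,

$$F(u_{k+1})-F(u_k)\le-\frac{2-t}{2t}\,\Delta u_k^TH_k\Delta u_k+\frac\kappa2e_k .$$

Let $e$ be the sum of the $e_k$ over a period. Summing the inequality shows that $e>0$.

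At most one residual of each output is positive at a time, so $e_k\le\|S\Delta u_k\|^2\le\|\Delta u_k\|^2$. A residual that turns positive with value $a$ becomes non-positive again within $\ell-1$ steps, and is counted in the Hessian at each of them. Its squared increments over these steps sum to at least $a^2/(\ell-1)$. Hence

$$\sum_k\Delta u_k^TH_k\Delta u_k\ge\Big(1+\frac\kappa{\ell-1}\Big)e .$$

It follows that $(2-t)(1+\kappa/(\ell-1))\le t\kappa$, that is, $(2-t)\kappa/(\ell-1)\le t\Lambda-2$. This gives the first bound. The second follows from $t\Lambda-2<t\kappa$. ∎

**Proof of Theorem 5.1.** The outputs are $u_1$, $u_1+u_2$, $u_2-u_1$ and $-u_2$. First take the hinge $p(x)=x_+^2/(2\rho)$, where $1/\rho=\gamma h/2$. Choose the mask so that the penalties vanish precisely when $|u_1|\le B$ and $u_2\pm u_1\ge1/\rho$, apart from distant boundaries. With $u=(x,\,y+1/\rho)$, the cost $\rho f/2$ is, up to a constant,

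$$\tfrac\rho2(x^2+y^2)+y+\tfrac12\big[(x-y)_+^2+(-x-y)_+^2+(-x-B)_+^2+(x-B)_+^2\big].$$

It is symmetric under $x\mapsto-x$. Number the four residuals in the order shown.

An NR step moves a fraction $t$ of the way to the minimizer of the current quadratic piece. Let $z_0,z_1,z_2$ be these minimizers for the active sets $\{1\}$, $\{1,2,3\}$, $\{2,3\}$. Put $\rho=t/\lambda$. Then $tz_0$, $z_1$ and $z_2$ are smooth in $(t,B,\lambda)$ near $t=0$, with

$$tz_0=-\frac{\lambda}{2+\rho}(1,\,1+\rho),\qquad z_1=\Big(-\frac B3,-\frac12\Big)+O(t),\qquad z_2=(1-B,\,B-2)+O(t).$$

Given $w_0$, define

$$w_1=(1-t)w_0+tz_0,\qquad w_2=z_1+\theta_1(w_1-z_1),\qquad w_3=z_2+\theta_2(w_2-z_2).$$

Require that $w_3$ be the mirror image of $w_0$, that $x-B=-t/2$ at $w_0$, and that $x-y=-t/4$ at $w_2$. These are four equations in $(w_0,B,\lambda)$.

At $(t,\theta_1,\theta_2)=(0,\frac1{10},\frac12)$ the equations are affine. They force the value of $x-y$ at $w_0$ to equal both $3B-\frac92$ and $B+\frac32$. Their unique solution is $B=3$, $\lambda=68$, with

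$$w_0=(3,-\tfrac32),\quad w_1=(-31,-\tfrac{71}2),\quad w_2=(-4,-4),\quad w_3=(-3,-\tfrac32).$$

For small $t$, choose integers $k_i$ with $\theta_i=(1-t)^{k_i}$ within $O(t)$ of $\frac1{10}$ and $\frac12$. The implicit function theorem gives a solution within $O(t)$ of the one above.

It remains to check the active sets. At $w_0$, only residual 1 is positive.

Between $w_1$ and $w_2$, residuals 2 and 3 are positive and residual 4 is negative. Residual 1 decreases towards $-\frac12+O(t)$ and equals $-t/4$ at $w_2$. One step earlier it equals $t/4+O(t^2)>0$.

From $w_2$ to $w_3$, residual 2 is positive and residuals 1 and 4 are negative. Residual 3 decreases towards $-1+O(t)$ and equals $-t/2$ at $w_3$. One step earlier it equals $t/2+O(t^2)>0$.

Thus the NR algorithm goes from $w_0$ to its mirror image in $1+k_1+k_2$ steps, and returns by symmetry. No residual vanishes on this cycle, so it is attracting. The scaling in A.5 transfers it to allocators (1) and (3). The resulting problems are proper for small $t$, since the lower boundary on $u_1+u_2$ is then positive. Finally,

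$$t(1+n\gamma h\|s\|^2)=t+12\lambda\to816 .\qquad∎$$

**Proof of Theorem 5.2.** Let $\phi(x)=\ln(1+e^x)$ and $p=\gamma\phi$, which is of type (a). The last paragraph of the proof of Theorem 4.1, with $Q_j=q$, gives $t^*\ge2/\Lambda$.

For the converse, take the sequences of Proposition A.5(i) and set $\mu_i=\bar r^i$, so that $c_i=0$. A constant row with $r=\mu=\xi$ also has zero offset. Its value $\Theta=\xi(\xi+p'(\xi))$ ranges over a neighbourhood of zero, since $p'(0)>0$. Finitely many such rows balance the family, and Lemma A.1 gives a cycle. Hence $t^*=(2+o(1))/\Lambda$ if $\Lambda\to\infty$.

It remains to show that $\Lambda\sim\gamma/(2\ln\gamma)$. The quotient in (5) is

$$\frac{1+2\gamma D_\phi(y,x)/(y-x)^2}{1+\gamma\phi''(x)},\qquad\text{where }\ \tfrac14e^{-|x|}\le\phi''(x)\le\min\big(\tfrac14,e^{-|x|}\big).$$

Since $\phi''$ is even, assume $x=-X\le0$. If $X\le\ln\gamma-2\ln\ln\gamma$, the quotient is $O(\gamma/\ln^2\gamma)$.

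Suppose $X$ is larger. For $y\le-X/2$, one has $2D_\phi(y,x)/(y-x)^2\le e^{-X/2}$. For $y>-X/2$, the bound $D_\phi(y,x)\le y_++\ln2$ gives

$$\frac{2D_\phi(y,x)}{(y-x)^2}\le\frac1{2X}+\frac{8\ln2}{X^2}.$$

Therefore $\Lambda\le(1+o(1))\gamma/(2\ln\gamma)$.

For the matching bound, take $y=-x=X=\ln\gamma+\ln\ln\gamma$. Then $\gamma\phi''(x)\to0$ and $D_\phi(y,x)=X(1-2\phi'(-X))\sim X$, so the quotient is $(1+o(1))\gamma/(2\ln\gamma)$. ∎

## REFERENCES

[1] B. Vo, A. Cantoni and K. L. Teo, "Iterative algorithms for envelope constrained filter design", *Proc. IEEE ICASSP*, 1995.

[2] R. J. Evans, T. E. Fortmann and A. Cantoni, "Envelope-constrained filters, Part I, theory and applications", *IEEE Trans. Information Theory*, Vol. IT-23, pp. 421-434, 1977.

[3] S. P. Karimireddy, S. U. Stich and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients", arXiv:1806.00413, 2018.

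[4] N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon, "Gradient regularized Newton boosting trees with global convergence", arXiv:2605.00581, 2026.

[5] I. Ben Gharbia and J. C. Gilbert, "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix", *Mathematical Programming*, Vol. 134, pp. 349-364, 2012.

[6] N. F. Armijo, Y. Bello-Cruz and G. Haeser, "On the convergence of iterative schemes for solving a piecewise linear system of equations", *Linear Algebra and its Applications*, Vol. 665, pp. 291-314, 2023.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method", arXiv:2307.11291, 2023.

[8] S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa, "Gradient descent on logistic regression with non-separable data and large step sizes", arXiv:2406.05033, 2024.

[9] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis", *IEEE Trans. Automatic Control*, Vol. AC-13, pp. 539-549, 1968.

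[10] T. Banakh, E. Jabłońska and W. Jabłoński, "The continuity of additive and convex functions which are upper bounded on non-flat continua in $R^n$", *Topological Methods in Nonlinear Analysis*, Vol. 54, 2019.
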